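\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\Retr}{\mathrm{R}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\cm}{cm}
\newcommand{\ginc}{\gamma_{\mathrm{inc}}}
\newcommand{\gdec}{\gamma_{\mathrm{dec}}}
\newcommand{\flow}{f_{\mathrm{low}}}

\title{Short proofs of complexity guarantees for Riemannian direct-search methods}
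\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct search on a Riemannian manifold finds a point with gradient norm at most
$\varepsilon$ within $\mathcal{O}(r\kappa^{-2}\varepsilon^{-2})$ function
evaluations, where $r$ and $\kappa$ measure the size and the quality of the
polling sets. Cavarretta, Goyens, Royer and Yger proved this theorem by splitting
the iterations into three groups and counting each group.

In this paper, we obtain the same theorem by summing one inequality and looking
at the first time the step size drops below a threshold. We also shorten the
proof of their second result, on the cosine measure of projected coordinate
directions on the sphere. There, a trace identity and a greedy choice of signs
replace the study of the extreme points of a polytope, and the lower bound
extends to every embedded submanifold.
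\end{abstract}

\section{Introduction}
\label{sec:intro}

A direct-search method tries finitely many steps from its current point. It moves
if one of them lowers the objective enough, and shortens the steps otherwise. Its
analysis rests on a classical fact: when every trial fails, the gradient is at
most proportional to the step size~\cite{KLT}. Vicente~\cite{Vicente} turned this
fact into a worst-case bound of order $\varepsilon^{-2}$ in Euclidean space, and
the survey~\cite{DRRZ} describes later developments.

On manifolds, Kungurtsev et al.~\cite{KRZ} proved asymptotic convergence, and
Cavarretta et al.~\cite[Theorem 3.3]{CGRY} established the complexity bound. The
proof in~\cite{CGRY} follows Vicente's. It bounds the index of the first failure,
derives a lower bound on later step sizes, counts successes, counts failures by
taking logarithms, and finally absorbs the logarithms into a constant.

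Shorter Euclidean arguments exist. Kone\v{c}n\'y and Richt\'arik~\cite{KR} give a
very brief analysis driven by the unsuccessful iterations, but their method never
increases its step size. When increases are allowed, one can prove by induction
that the step size stays large as long as the gradient does, and then count
successes and failures. Ding et al.~\cite[Section 3.1]{DTV} give a recent version
of this argument. The two counts can also be replaced by a merit function
$f(x_k)+\eta\alpha_k^2$, where $\alpha_k$ is the step size and the weight $\eta$
balances the two kinds of iterations. This device is common in stochastic
settings~\cite{BCMS,Dzahini,DTV}. A closely related fact, the summability of the
squared step sizes, underlies the analysis of probabilistic descent by Gratton et
al.~\cite{GRVZ} and by Roberts and Royer~\cite{RR}.

In this paper, we prove \cite[Theorem 3.3]{CGRY} under its original assumptions
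and without intermediate lemmas. We borrow summability from~\cite{GRVZ}, and
derive it from a one-line recursion. We then stop at the first small \emph{step
size} instead of the first small \emph{gradient}, in the spirit of~\cite{KR}. The
lower bound on the preceding step sizes now holds by definition, and the gradient
is examined at one iteration only. The ingredients are known, and our contribution
is to show that nothing else is needed. We also reprove the estimates for the
sphere in \cite[Theorem 5.1]{CGRY} by a direct construction. No proof below relies
on a cited result.

Section~\ref{sec:algo} describes the method, and Section~\ref{sec:wcc} proves the
main theorem. Section~\ref{sec:dirs} bounds the cosine measure of projected
coordinate directions on any embedded submanifold. Section~\ref{sec:sphere} treats
the sphere, and Section~\ref{sec:conc} concludes.

\paragraph{Notations:} The manifold $\M$ has dimension $m\ge1$. When it is
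embedded, the ambient space is $\R^n$, with coordinate vectors $e_1,\dots,e_n$.
We omit the base point from inner products and norms of tangent vectors.

\section{Riemannian direct search}
\label{sec:algo}

\subsection{Geometric background}

We use the terminology of~\cite{Boumal}. Let $\M$ be a Riemannian manifold with
tangent spaces $\T_x\M$, and let $\grad f$ be the Riemannian gradient of
$f\colon\M\to\R$. Steps are taken with a retraction $\Retr_x$. This is a smooth map
from a ball $\{v\in\T_x\M:\|v\|\le\varrho(x)\}$ to $\M$ that sends $0$ to $x$ and
whose differential at $0$ is the identity. The radius $\varrho(x)$ may be infinite.
By the chain rule, the gradient of $f\circ\Retr_x$ at $0$ is $\grad f(x)$.

An embedded submanifold of $\R^n$ carries the Euclidean inner product, and
$\proj_x$ denotes the orthogonal projection of $\R^n$ onto $\T_x\M$.

\subsection{The algorithm}

We study \cite[Algorithm 1]{CGRY}. Any direction that passes the decrease test may
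be accepted, so both opportunistic and complete polling are covered.

\begin{algo}
\label{algo:ds}
Fix $x_0\in\M$, $0<\alpha_0\le\alpha_{\max}$, $c>0$ and $0<\gdec<1<\ginc$.
For $k=0,1,\dots$:
\begin{enumerate}
\item Choose a finite polling set $D_k\subset\T_{x_k}\M$.
\item If some $d\in D_k$ satisfies
\begin{equation}
\label{eq:dec}
f(\Retr_{x_k}(\alpha_kd))<f(x_k)-\frac c2\alpha_k^2\|d\|^2,
\end{equation}
the iteration is \emph{successful}. Set $x_{k+1}=\Retr_{x_k}(\alpha_kd)$ and
$\alpha_{k+1}=\min\{\ginc\alpha_k,\alpha_{\max}\}$.
\item If none does, the iteration is \emph{unsuccessful}. Set $x_{k+1}=x_k$ and
$\alpha_{k+1}=\gdec\alpha_k$.
\end{enumerate}
\end{algo}

\section{Complexity analysis}
\label{sec:wcc}

We list the hypotheses of~\cite{CGRY} in Section~\ref{ssec:assum}, and prove the
bound in Section~\ref{ssec:main}.

\subsection{Assumptions}
\label{ssec:assum}

Two assumptions concern the objective.

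\begin{assumption}
\label{as:low}
The function $f$ is bounded below on $\M$ by some $\flow\in\R$.
\end{assumption}

\begin{assumption}
\label{as:lip}
The function $f$ is of class $C^1$, and $f\circ\Retr_x$ has an $L$-Lipschitz
gradient whenever $f(x)\le f(x_0)$.
\end{assumption}

For such $x$ and $\|v\|\le\varrho(x)$, integrating along the segment from $0$ to
$v$ gives
\begin{equation}
\label{eq:taylor}
f(\Retr_x(v))-f(x)\le\langle\grad f(x),v\rangle+\frac L2\|v\|^2.
\end{equation}
This applies at every iterate, because $f(x_k)$ never increases. The last
assumption concerns the directions. It includes the requirement that all trial
points be well defined \cite[Remark 3.1]{CGRY}.

\begin{assumption}
\label{as:dirs}
There are constants $\kappa>0$ and $0<d_{\min}\le d_{\max}$, with
$\alpha_{\max}d_{\max}\le\inf_x\varrho(x)$, for which the following holds at each
iteration. All vectors of $D_k$ have norm in $[d_{\min},d_{\max}]$ and, if
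$\grad f(x_k)\neq0$, some $d\in D_k$ satisfies
\begin{equation}
\label{eq:angle}
\langle\grad f(x_k),d\rangle\le-\kappa\,\|\grad f(x_k)\|\,\|d\|.
\end{equation}
\end{assumption}

\subsection{Main result}
\label{ssec:main}

Our bound involves the constants
\[
\mu:=\frac{2\ginc^2}{c\,d_{\min}^2},\qquad
\beta:=\frac{\alpha_0^2+\mu\,(f(x_0)-\flow)}{1-\gdec^2},\qquad
\theta:=\min\left\{\alpha_0,\frac{2\gdec}{(L+c)\,d_{\max}}\right\}.
\]

\begin{theorem}[{\cite[Theorem 3.3]{CGRY}}]
\label{thm:main}
Suppose that Assumptions~\ref{as:low}--\ref{as:dirs} hold and that $|D_k|\le r$ for
all $k$. Let $\varepsilon\in(0,1)$. Then Algorithm~\ref{algo:ds} needs at most
\[
C\kappa^{-2}\varepsilon^{-2}\ \text{iterations}
\qquad\text{and}\qquad
Cr\kappa^{-2}\varepsilon^{-2}\ \text{function evaluations}
\]
to produce an iterate with $\|\grad f(x_k)\|\le\varepsilon$. The constant
$C:=\beta/\theta^2$ depends only on $\gdec$, $\ginc$, $\alpha_0$, $d_{\min}$,
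$d_{\max}$, $c$, $L$ and $f(x_0)-\flow$.
\end{theorem}

\begin{proof}
We may assume that $\grad f(x_0)\ne0$, so that $\kappa\le1$ by~\eqref{eq:angle}.

Every iteration satisfies
\begin{equation}
\label{eq:rec}
\alpha_{k+1}^2\le\gdec^2\alpha_k^2+\mu\,\big(f(x_k)-f(x_{k+1})\big).
\end{equation}
Indeed, an unsuccessful iteration gives equality, while at a successful one the
last term alone exceeds $\ginc^2\alpha_k^2$ by~\eqref{eq:dec}.
Summing~\eqref{eq:rec} shows that each partial sum $S$ of $\sum_k\alpha_k^2$ obeys
$S-\alpha_0^2\le\gdec^2S+\mu(f(x_0)-\flow)$, that is, $S\le\beta$.

Hence there is a first index $N$ with $\alpha_N<t:=\theta\kappa\varepsilon$. We
have $N\ge1$ because $t\le\alpha_0$. Moreover,
$Nt^2\le\sum_{k<N}\alpha_k^2\le\beta$, so $N\le C\kappa^{-2}\varepsilon^{-2}$.

Iteration $k=N-1$ reduces the step size. It is therefore unsuccessful, and
$\alpha_k<t/\gdec$. If $g:=\grad f(x_k)$ is nonzero, the direction $d$
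of~\eqref{eq:angle} fails the test~\eqref{eq:dec}, and~\eqref{eq:taylor} yields
\[
-\frac c2\alpha_k^2\|d\|^2
\le f(\Retr_{x_k}(\alpha_kd))-f(x_k)
\le-\kappa\alpha_k\|g\|\|d\|+\frac L2\alpha_k^2\|d\|^2 .
\]
Thus
\[
\|g\|\le\frac{(L+c)\,d_{\max}}{2\kappa}\cdot\frac{t}{\gdec}\le\varepsilon .
\]
The point $x_{N-1}$ is obtained after $N-1$ iterations and at most
$1+r(N-1)\le rN$ evaluations, that of $f(x_0)$ included.
\end{proof}

\begin{remark}
This proof replaces Lemma 3.1, Proposition 3.1 and the proofs of Theorems 3.1--3.3
in~\cite{CGRY}. The closest earlier argument is the one based on a merit function,
since~\eqref{eq:rec} can be read as a decrease of $\mu f(x_k)+\alpha_k^2$. The
saving over that argument is smaller. It consists in dropping the induction that
bounds the step size from below, and in writing the decrease in a form where both
cases are immediate.
\end{remark}

\begin{remark}
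The proof also identifies the approximately stationary point, namely the current
iterate when the step size first falls below $t$. It remains valid for $\ginc=1$,
and $C$ does not involve $\alpha_{\max}$. The statement of
\cite[Theorem 3.3]{CGRY} leaves the value of $C$ unspecified. Ours is not always
smaller than the one computed in its proof, which grows only logarithmically with
$\ginc$.
\end{remark}

\section{Poll directions on an embedded submanifold}
\label{sec:dirs}

The polling sets enter Theorem~\ref{thm:main} through the factor $r\kappa^{-2}$.
We now estimate this factor for the two constructions compared in~\cite{CGRY}.

\subsection{Cosine and complexity measures}

\begin{definition}[{\cite[Section 4.2]{CGRY}}]
The \emph{cosine measure} of a finite set $D_x\subset\T_x\M\setminus\{0\}$ is
\[
\cm_x(D_x):=\min_{u\in\T_x\M\setminus\{0\}}\ \max_{d\in D_x}
\frac{\langle u,d\rangle}{\|u\|\|d\|}.
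\]
A family $\mathcal D=(D_x)_{x\in\M}$ with $\inf_x\cm_x(D_x)>0$ has
\emph{complexity measure}
\[
\chi(\mathcal D):=\Big(\sup_x|D_x|\Big)\Big(\inf_x\cm_x(D_x)\Big)^{-2}.
\]
\end{definition}

When $D_k=D_{x_k}$, we can take $\kappa=\inf_x\cm_x(D_x)$ and $r=\sup_x|D_x|$. The
evaluation bound then reads $C\chi(\mathcal D)\varepsilon^{-2}$.

An \emph{intrinsic} family $\mathcal I$ consists, at each point, of an orthonormal
basis of $\T_x\M$ and its negative. The minimum of $\|v\|_\infty/\|v\|$ over
$\R^m\setminus\{0\}$ is $1/\sqrt m$, so $\chi(\mathcal I)=2m^2$.

\subsection{Projected coordinate directions}

Let $\M$ be embedded in $\R^n$, fix $x\in\M$, and put $w_i:=\|\proj_x(e_i)\|$. The
\emph{projected} family $\mathcal P=(P_x)_{x\in\M}$ is given by
\[
P_x:=\{\pm\proj_x(e_i)/w_i\ :\ w_i\ne0\}.
\]
For a tangent vector $u$, let $h(u):=\max_{d\in P_x}\langle u,d\rangle$, so that
$\cm_x(P_x)=\min_{u\neq0}h(u)/\|u\|$. Since $\langle u,\proj_x(e_i)\rangle=u_i$,
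and in particular $u_i=0$ when $w_i=0$, we have
\begin{equation}
\label{eq:h}
h(u)=\min\{\lambda\ge0\ :\ |u_i|\le\lambda w_i\ \text{for all }i\}.
\end{equation}
In addition,
\begin{equation}
\label{eq:trace}
\sum_{i=1}^nw_i^2=\operatorname{trace}(\proj_x)=m.
\end{equation}
This trace identity is standard in the theory of tight frames~\cite{Waldron}. It
allows us to repeat the usual computation for coordinate directions.

\begin{proposition}
\label{prop:lower}
At every point of an $m$-dimensional embedded submanifold of $\R^n$, we have
$\cm_x(P_x)\ge1/\sqrt m$.
\end{proposition}

\begin{proof}
By~\eqref{eq:h} and~\eqref{eq:trace}, each tangent vector satisfies
$\|u\|^2\le h(u)^2\sum_iw_i^2=m\,h(u)^2$.
\end{proof}

In~\cite{CGRY}, this bound is proved for the sphere, while general submanifolds
receive the bound $1/\sqrt n$. Proposition~\ref{prop:lower} thus improves the
general estimate $\chi(\mathcal P)\le2n^2$ to $\chi(\mathcal P)\le2nm$.

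\section{Poll directions on the sphere}
\label{sec:sphere}

We now take $\M=\Sph$ with $n\ge2$. Here $\T_x\M=x^\perp$, $m=n-1$ and
$w_i^2=1-x_i^2$. To bound the cosine measure from above, it is enough to exhibit
one tangent vector. We build it by choosing signs greedily, a folklore device in
vector balancing (see~\cite{Greedy} for the higher-dimensional version).

\begin{theorem}[{\cite[Theorem 5.1]{CGRY}}]
\label{thm:sphere}
Every $x\in\Sph$ satisfies
\begin{equation}
\label{eq:sphere}
\frac1{\sqrt{n-1}}\le\cm_x(P_x)\le\frac1{\sqrt{n-2+\|x\|_\infty^2}}
\le\frac{\sqrt n}{n-1}.
\end{equation}
If $k$ coordinates of $x$ have absolute value $1/\sqrt k$, then $\cm_x(P_x)^{-2}$
equals $n-1$ for even $k$, and $n-2+1/k$ for odd $k$.
\end{theorem}

\begin{proof}
The first inequality is Proposition~\ref{prop:lower}, and the last follows from
$\|x\|_\infty^2\ge1/n$. Signed permutations of the coordinates preserve the sphere
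and the set $\{\pm e_i\}$, so we may assume that $x_1\ge\dots\ge x_n\ge0$.

Put $a_i:=x_iw_i$. For $i\ge2$ we have $0\le a_i\le a_1$, because
\[
a_1^2-a_i^2=(x_1^2-x_i^2)(1-x_1^2-x_i^2)\ge0 .
\]
For $i=2,\dots,n$ in turn, take $s_i=-1$ if $\sum_{2\le j<i}s_ja_j>0$, and $s_i=1$
otherwise. The partial sums never leave $[-a_1,a_1]$, so some $s_1\in[-1,1]$ gives
$\sum_{i=1}^ns_ia_i=0$. The vector with entries $u_i=s_iw_i$ is then tangent, and
\[
h(u)\le1,\qquad \|u\|^2\ge\sum_{i\ge2}w_i^2=n-2+x_1^2>0 .
\]
This proves the middle inequality.

Now let $x_1=\dots=x_k=1/\sqrt k$, so that $u$ is tangent if and only if
$u_1+\dots+u_k=0$. If $k$ is even, the vector with entries $u_i=(-1)^iw_i$ is
tangent, with $h(u)=1$ and $\|u\|^2=n-1$. The first inequality
in~\eqref{eq:sphere} is therefore an equality.

If $k$ is odd, consider any tangent $u$ with $h(u)=1$. Among $u_1,\dots,u_k$, the
positive entries and the negative entries have the same total absolute value. One
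of these two groups has at most $(k-1)/2$ members. Hence
$\sum_{i\le k}|u_i|\le(k-1)w_1$, and
\[
\|u\|^2\le w_1\sum_{i\le k}|u_i|+(n-k)\le(k-1)\Big(1-\frac1k\Big)+n-k
=n-2+\frac1k .
\]
By homogeneity, the middle inequality in~\eqref{eq:sphere} is an equality.
\end{proof}

The comparison between the two polling strategies follows.

\begin{corollary}[{\cite[Corollary 5.1]{CGRY}}]
On $\Sph$ with $n\ge3$,
\[
\chi(\mathcal P)=2n(n-1)>2(n-1)^2=\chi(\mathcal I).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:sphere} with $k=2$ shows that $\inf_x\cm_x(P_x)=1/\sqrt{n-1}$. At
$x=(1,\dots,1)/\sqrt n$, the normalized projections of $e_i$ and $e_j$ have inner
product $-1/(n-1)\ne\pm1$ for $i\ne j$. Hence $\sup_x|P_x|=2n$. The value of
$\chi(\mathcal I)$ was found in Section~\ref{sec:dirs}.
\end{proof}

For $n=2$, a tangent line contains only two unit vectors, so the two families
coincide as sets. The value $2n(n-1)$ stated in~\cite{CGRY} then applies if
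repeated directions are counted with multiplicity.

\section{Conclusion}
\label{sec:conc}

The complexity bound for Riemannian direct search follows from the
recursion~\eqref{eq:rec} and a single failed poll. The estimates on the sphere
follow from a trace identity, a choice of signs and a parity argument. The trace
identity also shows that, on any embedded submanifold, projected coordinate
directions have a cosine measure at least as large as that of an orthonormal
tangent basis and its negative. Any disadvantage in their complexity measure is
therefore due to their number. We leave open whether a similar comparison holds
for projections of positive spanning sets with $n+1$ elements.

\end{document}
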